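# A Short Proof of the Exact Recovery Threshold in the Dynamic Binary Censored Block Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives an elementary, self-contained proof of the exact recovery threshold for the binary censored block model with first-order Markov labels. Above the threshold, the semidefinite program is shown to be exact by completing a square. Below the threshold, every estimator is shown to fail by evaluating one multinomial probability. Neither duality nor a random matrix theorem is used, and the two regimes of the threshold are treated together. A factor of four in the published statement is corrected.**

***Index Terms*—Community detection, censored block model, exact recovery, semidefinite programming, Markov models**

## I. Introduction

Community detection seeks the hidden labels of the nodes of a graph. In the censored block model (CBM), each observed edge is a noisy report of whether its endpoints agree [1]. Semidefinite programming (SDP) attains the exact recovery threshold of this model [2].

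Zahedi Moghaddam, Esmaeili, and Nosratinia [3] obtained the threshold when the labels follow a Markov chain and the previous labels are known. The previous labels then act as noisy side information, for which the same threshold appears in [4, Theorems 3 and 4]. The existing argument builds a dual certificate and controls its second eigenvalue. It imports the sharp spectral norm bound of [2], [5], which rests on Seginer's theorem and Talagrand's inequality. It also imports large deviation estimates, and it splits both achievability and converse into two regimes.

This paper replaces these ingredients with three observations. First, once the Gram vectors of a feasible point are centered, the Markov term is handled by completing a square. Second, an eigenvalue bound of $o(\ln n)$ suffices, and it follows from a union bound and one integral. Third, a single Chernoff parameter serves both regimes and both directions. Only the Markov and Chebyshev inequalities and Stirling's formula are quoted.

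Several of the ideas are borrowed. The quadratic form in Lemma 1 is the one behind the certificate of [3], [4], and centered Gram vectors are used for the static model in [6]. Lemma 2 simplifies the separation of near and far scales due to Bilu and Linial [7], using signed level sets as in [8] and Bennett's tail estimate [9]. The exponent is of Chernoff–Hellinger type [10], and a Chernoff parameter that depends on the side information appears in [11]. The small test set in the converse comes from [12].

Section II describes the model, and Section III states the theorems. Section IV comments on longer memory. Section V contains the proofs, and Section VI concludes.

## II. Model and Settings

Fix $a>0$ and $\xi\in(0,1/2]$, and let $p=a\ln n/n$. The persistence probability $\eta\in(0,1)$ may depend on $n$. (At $\xi=0$ or $\eta\in\{0,1\}$, the program of [3] is undefined.) We condition on the previous label vector $y=g(t-1)\in\{\pm1\}^n$, which is arbitrary and known. The current labels and adjacency matrix are

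$$g_i^*=s_iy_i,\qquad A_{ij}=W_{ij}\,g_i^*g_j^*,$$

where $W$ is symmetric with zero diagonal, and

$$s_i\sim\eta\,\delta_{+1}+(1-\eta)\delta_{-1},\qquad W_{ij}\sim p(1-\xi)\delta_{+1}+p\xi\,\delta_{-1}+(1-p)\delta_0\quad(i<j).$$

These variables are independent of one another and of the past. The goal is to recover $Z^*\triangleq g^*g^{*\top}$. An estimator may use $A$, $y$, and all earlier snapshots. We write w.h.p. for "with probability tending to one."

Let $C_1\triangleq\frac14\ln\frac{1-\xi}{\xi}$, $C_2\triangleq\frac12\ln\frac{\eta}{1-\eta}$, and

$$f(Z,g)\triangleq C_1\langle A,Z\rangle+C_2\langle y,g\rangle .$$

By Bayes' rule, the posterior distribution of $g^*$ on $\{\pm1\}^n$ is

$$\pi(g)\propto\exp f(gg^\top,g).\tag{1}$$

## III. Analysis of First-Order Markov Labels

The SDP estimator of [3] solves

$$\max_{Z,\,g}\ f(Z,g)\quad\text{subject to}\quad\begin{bmatrix}1&g^\top\\ g&Z\end{bmatrix}\succeq0,\quad Z_{ii}=1,\ i\in[n].\tag{2}$$

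As in [3], let $\alpha\triangleq\lim_{n\to\infty}\frac{C_2}{2\ln n}\ge0$, $\beta\triangleq\sqrt{\alpha^2+4a^2C_1^2\xi(1-\xi)}$, and

$$\mu(a,\alpha)\triangleq a-\frac{\beta}{C_1}+\frac{\alpha}{2C_1}\ln\frac{(1-\xi)(\beta+\alpha)}{\xi(\beta-\alpha)}.$$

Define

$$I\triangleq\begin{cases}\mu(a,\alpha)&\text{when }\ 0\le\alpha<aC_1(1-2\xi),\\ 4\alpha&\text{when }\ \alpha\ge aC_1(1-2\xi).\end{cases}\tag{3}$$

**Theorem 1.** *If $I>1$, then w.h.p. every maximizer of (2) has $Z=Z^*$.*

*Proof.* See Section V-A. □

**Theorem 2.** *If $I<1$, then $\mathbb P(\hat Z_n=Z^*)\to0$ for every sequence of estimators $\hat Z_n$.*

*Proof.* See Section V-B. □

These are Theorems 1 and 2 of [3], except that [3] prints $\alpha$ in place of $4\alpha$ in the second regime. Theorem 1 therefore contains the printed achievability statement.

The printed converse is false without the correction. Take $\eta=1-n^{-2}$, so that $\alpha=1/2$, and take $a$ small enough to be in the second regime. Then $yy^\top=Z^*$ with probability at least $1-1/n$, although $\alpha<1$.

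The discrepancy is one of normalization. The proofs in [3] use $1-\eta=n^{-\alpha+o(1)}$, which holds once $C_1$ and $C_2$ are both multiplied by four. This rescaling preserves the estimator, $\mu$, and the two regimes, and it turns the printed statements into those above.

## IV. Remarks on Longer Temporal Dependency

The example with two-step memory in [3, Theorems 3 and 4] is not reproved here, because it does not hold as printed. Let $\eta_1$ and $\eta_2$ be the persistence probabilities when the last two labels agree and differ, respectively. The printed conditions depend on them only through

$$\omega=\lim_{n\to\infty}\frac1{8\ln n}\ln\frac{\eta_1\eta_2}{(1-\eta_1)(1-\eta_2)}.$$

Let $a$ be small. If $\eta_1=1-\eta_2=1-n^{-2}$, then $\omega=0$ and failure is predicted, yet $g(t)=g(t-2)$ w.h.p. If $\eta_1=1/2$ and $\eta_2=1-n^{-16}$, then $\omega=2$ and success is predicted. In the stationary chain, however, a constant fraction of the nodes draw a fresh uniform label, and w.h.p. many of them are isolated.

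## V. Proofs

Put $T\triangleq4C_1$, $L\triangleq2C_2$, and $b\triangleq4\alpha=\lim L/\ln n$. Replacing $(y,\eta)$ by $(-y,1-\eta)$ changes neither the model nor $f$, so we may assume $L\ge0$. Then $\eta\ge1/2$ and $1-\eta=\eta e^{-L}=n^{-b+o(1)}$. Define

$$X_i\triangleq\sum_jW_{ij},\qquad d_i\triangleq TX_i+Ls_i .$$

By (1), flipping the $i$-th coordinate of $g^*$ multiplies its posterior probability by $e^{-d_i}$.

Both proofs use the following form of $I$. Let

$$a_1\triangleq a(1-\xi)e^{-\theta T},\qquad a_2\triangleq a\xi e^{\theta T},\qquad H(\theta)\triangleq a-a_1-a_2 .$$

Replacing $\theta$ by $1-\theta$ swaps $a_1$ and $a_2$, so $H(1-\theta)=H(\theta)$. We claim that

$$I=\max_{0\le\theta\le1}\,\{H(\theta)+\theta b\}.\tag{4}$$

The derivative $b-T(a_2-a_1)$ falls from $b+aT(1-2\xi)$ at $\theta=0$ to $b-aT(1-2\xi)$ at $\theta=1$. In the second regime of (3), the maximum is thus attained at $\theta=1$ and equals $b$. In the first regime, it is attained where $a_2-a_1=b/T=\alpha/C_1$. Since $a_1a_2=a^2\xi(1-\xi)$, at that point

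$$a_1+a_2=\frac{\beta}{C_1},\qquad e^{2\theta T}=\frac{(1-\xi)(\beta+\alpha)}{\xi(\beta-\alpha)},$$

and the value is $\mu(a,\alpha)$. This proves (4). From now on, $\theta,a_1,a_2$ refer to this maximizer, so that

$$T(a_2-a_1)\le b,\quad\text{with equality unless }\theta=1.\tag{5}$$

### A. Proof of Theorem 1

Let $\lambda$ be the largest eigenvalue of $B\triangleq W-\mathbb EW$. Let $N$ be the number of nodes with $s_i=-1$, and let $S\triangleq\sum_is_i=n-2N$.

**Lemma 1.** *If $S\ne0$ and $\min_id_i>T\lambda+6LN/|S|$, then every maximizer of (2) has $Z=Z^*$.*

*Proof.* Let $\sigma$ be the sign of $S$, and let $(Z,g)$ be feasible. The matrix in (2) is a Gram matrix, so there are unit vectors $v_0,\dots,v_n$ with

$$Z_{ij}=g_i^*g_j^*\langle v_i,v_j\rangle,\qquad g_i=\sigma g_i^*\langle v_0,v_i\rangle .$$

All sums below run over $[n]$. Put $x_i=v_i-\frac1n\sum_jv_j$ for $0\le i\le n$, so that $\sum_ix_i=0$. Since $2-2\langle v_i,v_j\rangle=\|x_i-x_j\|^2$,

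$$4\big[f(Z^*,\sigma g^*)-f(Z,g)\big]=T\sum_{i<j}W_{ij}\|x_i-x_j\|^2+L\sum_i\sigma s_i\|x_i-x_0\|^2.\tag{6}$$

The off-diagonal entries of $\mathbb EW$ equal $q=p(1-2\xi)\ge0$, and $\sum_{i\ne j}\langle x_i,x_j\rangle=-\sum_i\|x_i\|^2$. Hence the first sum in (6) equals

$$\sum_i(X_i+q)\|x_i\|^2-\sum_{i,j}B_{ij}\langle x_i,x_j\rangle\ \ge\ \sum_i(X_i-\lambda)\|x_i\|^2 .$$

Let $z=\sum_{i:\,s_i=-1}x_i$, so that $\sum_is_ix_i=-2z$. Expanding the second sum in (6) and completing the square in $x_0$ gives

$$\sum_i\sigma s_i\|x_i\|^2+4\sigma\langle z,x_0\rangle+|S|\,\|x_0\|^2\ \ge\ \sum_i\sigma s_i\|x_i\|^2-\frac{4\|z\|^2}{|S|}.$$

By Cauchy–Schwarz, $\|z\|^2\le N\sum_i\|x_i\|^2$. Also $\sigma s_i\ge s_i-2N/|S|$, because $\sigma=-1$ implies $|S|=2N-n\le N$. Therefore (6) is at least

$$\sum_i\Big(d_i-T\lambda-\frac{6LN}{|S|}\Big)\|x_i\|^2 .$$

The point $(Z^*,\sigma g^*)$ is feasible, so (6) is nonpositive at a maximizer. This forces $v_1=\dots=v_n$, that is, $Z=Z^*$. □

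The next two lemmas show that both error terms are $o(\ln n)$.

**Lemma 2.** *W.h.p., $\lambda\le(3a+3)\ln^{5/6}n$.*

*Proof.* We have $\mathbb E\exp\sum_j|W_{ij}|\le e^{2np}=n^{2a}$ and $|B_{ij}|\le|W_{ij}|+p$. By Markov's inequality and a union bound, w.h.p.

$$\max_i\sum_j|B_{ij}|\le\Delta\triangleq(3a+2)\ln n.\tag{7}$$

Call $(u,w)$ a *nested pair of size $k$* if $u\in\{0,\pm1\}^n$ has $k$ nonzero entries and $w_i\in\{0,u_i\}$ for all $i$. Let $\gamma=\ln^{2/3}n$. We show that w.h.p.

$$u^\top Bw\le\gamma k\quad\text{for every $k$ and every nested pair of size $k$.}\tag{8}$$

For a fixed pair with $k\ge1$, $\frac12u^\top Bw$ is a sum of at most $k^2/2$ independent terms $cB_{ij}$, each with $|c|\le1$. For $\rho>0$, the inequality $\ln x\le x-1$ and a comparison of power series give

$$\ln\mathbb Ee^{\rho cB_{ij}}\le\mathbb E\big[e^{\rho cW_{ij}}-1-\rho cW_{ij}\big]\le\frac p2\,\rho\,(e^\rho-1).$$

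Choose $e^\rho=1+\gamma/(kp)$. Once $\gamma\ge4$, Markov's and Bernoulli's inequalities yield

$$\mathbb P(u^\top Bw>\gamma k)\le e^{-\rho\gamma k/2+\rho\gamma k/4}=\Big(1+\frac{\gamma}{kp}\Big)^{-\gamma k/4}\le\Big(\frac{4kp}{\gamma^2}\Big)^k .$$

There are $\binom nk4^k\le(4en/k)^k$ nested pairs of size $k$. Thus (8) fails with probability at most $\sum_{k\ge1}(16e\,np/\gamma^2)^k=o(1)$.

Now assume (7) and (8), and let $x\in\mathbb R^n$ be a unit vector. For $h>0$, let $u_h$ have entries $\operatorname{sign}(x_i)\mathbf 1(|x_i|>h)$, and let $k(h)$ count its nonzero entries. Then

$$x=\int_0^\infty u_h\,dh,\qquad\int_0^\infty2h\,k(h)\,dh=1 .$$

For $h<h'$, the quantity $u_h^\top Bu_{h'}$ is at most $\gamma k(h)$ by (8), and at most $\Delta k(h')$ by (7). Let $r=\ln^{1/6}n$. Using the first bound when $h'\le rh$ and the second when $h<h'/r$,

$$x^\top Bx=2\iint_{h<h'}u_h^\top Bu_{h'}\,dh\,dh'\le\Big(\gamma r+\frac\Delta r\Big)\int_0^\infty2h\,k(h)\,dh=(3a+3)\ln^{5/6}n.\qquad\square$$

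**Lemma 3.** *W.h.p., $S\ne0$ and $LN/|S|\le\ln^{3/4}n$.*

*Proof.* Let $m=\mathbb ES=n(2\eta-1)$ and $\kappa=\ln^{1/4}n$. Since $\mathbb E[LN]\le(e^L-1)\,n(1-\eta)=m$, w.h.p. $LN\le\kappa m$. It suffices to show that $|S|>m/\kappa^2$ w.h.p.

For those $n$ with $m\ge\kappa\sqrt n$, this follows from Chebyshev's inequality, as $\operatorname{Var}S\le n$. Along the remaining $n$, we have $\eta\to1/2$, so each value of $S$ has probability $O(n^{-1/2})$ by Stirling's formula. Only $o(\sqrt n)$ values then lie in $[-m/\kappa^2,m/\kappa^2]$. □

It remains to bound $d_i$. By independence,

$$\mathbb Ee^{-\theta TX_i}=\Big(1-H(\theta)\frac{\ln n}n\Big)^{n-1}=n^{-H(\theta)+o(1)},$$

and $\mathbb Ee^{-(1-\theta)TX_i}$ has the same value. Fix $0<\epsilon<I-1$. Bound the indicator of $\{d_i\le\epsilon\ln n\}$ by $n^\epsilon e^{-\theta d_i}$ when $s_i=1$, and by $n^\epsilon e^{-(1-\theta)d_i}$ when $s_i=-1$. This gives

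$$\mathbb P(d_i\le\epsilon\ln n)\le n^{\epsilon-H(\theta)+o(1)}\big[\eta e^{-\theta L}+(1-\eta)e^{(1-\theta)L}\big].$$

The bracket equals $2\eta e^{-\theta L}$, so by (4) the right side is $n^{\epsilon-I+o(1)}=o(1/n)$. (If $\alpha=\infty$, the choice $\theta=1$ also gives $o(1/n)$.) Hence $\min_id_i>\epsilon\ln n$ w.h.p. By Lemmas 2 and 3, the hypothesis of Lemma 1 holds w.h.p., which proves Theorem 1. □

### B. Proof of Theorem 2

We find many nodes with $d_i\le0$. Choose integers

$$k_+=(a_2+o(1))\ln n,\qquad k_-=(a_1+o(1))\ln n,\qquad T(k_+-k_-)\le L .$$

The last condition is automatic if $T=0$. Otherwise, by (5), it is met after increasing $k_-$ by $o(\ln n)$.

Let $K$ consist of the first $\lfloor n/\ln^2n\rfloor$ nodes, and let $n'=n-|K|$. Call $i\in K$ *bad* if $s_i=-1$ and, among the entries $W_{ij}$ with $j\notin K$, exactly $k_+$ equal $+1$ and exactly $k_-$ equal $-1$. The nodes of $K$ are bad independently, each with probability

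$$\begin{aligned}
&(1-\eta)\,\frac{n'!}{k_+!\,k_-!\,(n'-k_+-k_-)!}\,\big(p(1-\xi)\big)^{k_+}(p\xi)^{k_-}(1-p)^{n'-k_+-k_-}\\
&\qquad\overset{(a)}=n^{-b-a+o(1)}\Big(\frac{ea(1-\xi)}{a_2}\Big)^{k_+}\Big(\frac{ea\xi}{a_1}\Big)^{k_-}\\
&\qquad\overset{(b)}=n^{-b-H(\theta)+(1-\theta)T(a_2-a_1)+o(1)}\ \overset{(c)}=\ n^{-I+o(1)}.
\end{aligned}$$

Here $(a)$ is Stirling's formula, $(b)$ uses $a(1-\xi)/a_2=a_1/(a\xi)=e^{(1-\theta)T}$, and $(c)$ follows from (4) and (5).

The number of bad nodes is therefore binomial with mean $n^{1-I+o(1)}$. Since $I<1$, w.h.p. it is at least $M\triangleq\lfloor\sqrt{\ln n}\rfloor$. Edges inside $K$ are independent of which nodes are bad. So the probability that one of the first $M$ bad nodes has a neighbor in $K$ is at most $M|K|p=o(1)$. A bad node with no such neighbor has $d_i=T(k_+-k_-)-L\le0$.

Thus, w.h.p., there are $M$ single flips of $g^*$ whose posterior probabilities are at least $\pi(g^*)$, and so $\pi(g^*)\le1/M$. Given the observations, $g^*$ has distribution $\pi$, and at most two label vectors satisfy $gg^\top=\hat Z_n$. Hence

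$$\mathbb P(\hat Z_n=Z^*)\le\mathbb P\Big(\pi(g^*)>\frac1M\Big)+\frac2M\to0,$$

which proves Theorem 2. □

## VI. Conclusions

The exact recovery threshold for first-order Markov labels is determined by the single-node log-likelihood ratios $d_i$. When $I>1$, all of them exceed $\epsilon\ln n$, while the relaxation loses only $o(\ln n)$. When $I<1$, a growing number of them are nonpositive, and the true labels have vanishing posterior probability. The argument covers every sequence $\eta$ for which $\alpha\ge0$ exists, including $\eta=1/2$ and sequences approaching it.

## References

[1] E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer, "Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery," *IEEE Trans. Netw. Sci. Eng.*, vol. 1, no. 1, pp. 10–22, 2014.

[2] B. Hajek, Y. Wu, and J. Xu, "Achieving exact cluster recovery threshold via semidefinite programming: Extensions," *IEEE Trans. Inf. Theory*, vol. 62, no. 10, pp. 5918–5937, 2016.

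[3] J. Zahedi Moghaddam, M. Esmaeili, and A. Nosratinia, "Exact recovery threshold in dynamic binary censored block model," in *IEEE Int. Symp. Inf. Theory (ISIT)*, 2022.

[4] M. Esmaeili, H. M. Saad, and A. Nosratinia, "Semidefinite programming for community detection with side information," *IEEE Trans. Netw. Sci. Eng.*, vol. 8, no. 2, pp. 1957–1973, 2021.

[5] B. Hajek, Y. Wu, and J. Xu, "Achieving exact cluster recovery threshold via semidefinite programming," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, pp. 2788–2797, 2016.

[6] A. D. McRae, P. Abdalla, A. S. Bandeira, and N. Boumal, "Nonconvex landscapes for $\mathbf Z_2$ synchronization and graph clustering are benign near exact recovery thresholds," arXiv:2407.13407, 2024.

[7] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, no. 5, pp. 495–519, 2006.

[8] L. Trevisan, "Max cut and the smallest eigenvalue," *SIAM J. Comput.*, vol. 41, no. 6, pp. 1769–1786, 2012.

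[9] G. Bennett, "Probability inequalities for the sum of independent random variables," *J. Amer. Statist. Assoc.*, vol. 57, pp. 33–45, 1962.

[10] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," in *IEEE Symp. Found. Comput. Sci. (FOCS)*, 2015.

[11] A. R. Asadi, A. Davoodi, R. Javadi, and F. Parvaresh, "Exact recovery in the data block model," arXiv:2602.05852, 2026.

[12] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, pp. 471–487, 2016.
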